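\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Comp}{\mathsf{C}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\mmse}{mmse}
\DeclareMathOperator{\len}{len}

\begin{document}
\title{What Memory Buys in Gradient Compression: A Characterization up to Logarithmic Factors for Every Finite-Variance Distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Lower bounds from distributed estimation say that compressing stochastic gradients must increase the statistical error. Analyses of error feedback say that compression is free to first order. The difference is the memory that a node keeps between rounds. We determine the value of this memory for every gradient distribution with finite variance. Each of $n$ nodes sees one sample in $\R^d$ per round, sends $k$ bits per round on average, keeps $S$ bits between rounds, and has access to public randomness. We show that for a large number $T$ of rounds, the local minimax risk of estimating the mean is $(V+W^2/k)/(nT)$ up to powers of $\log d$. Here $V$ is the total variance, and $W$ is the largest expected inner product between a standard Gaussian vector and the average of $1+\lfloor S/k\rfloor$ samples. This risk is attained by a memoryless compressor together with counters that accumulate a few linear measurements of its bias. No other use of memory or interaction gains more than a polylogarithmic factor. The scheme depends on the statistical model and is not claimed to be computationally efficient. Its analysis rests on a new structure theorem: if a sum of independent copies of a random vector is easy to compress, then a single copy is easy to denoise once a low-dimensional subspace is removed. For the sparse Bernoulli model behind rTop-$k$, with sparsity $s$, the loss relative to centralized estimation is $1+\min\{s/k,d/S\}$ up to logarithmic factors.
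\end{abstract}

\section{Introduction}
Distributed stochastic gradient descent (SGD) is often run with heavily compressed gradients. Most such methods use error feedback: a node stores what it did not send and transmits it later \cite{seide,stich,karimireddy}. The stored vector is as large as the model, and there is practical interest in making it smaller, for instance by sketching it \cite{conef}.

Barnes, Inan, Isik and \"Ozg\"ur \cite{rtopk} proposed to design compressors by choosing a statistical model for the gradients and solving the resulting estimation problem. In their sparse Bernoulli model with sparsity $s$, sending $k\ll s$ bits per sample multiplies the risk by about $s/k$, and random subsampling of the large entries is nearly optimal. This led them to the rTop-$k$ algorithm. They run rTop-$k$ with error feedback, however, and the leading term of its convergence bound does not depend on $k$. Their estimation model has no memory, while their algorithm has unlimited memory. Neither result describes the range in between.

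Other earlier work treats one resource at a time. Communication-constrained rates are known for many particular families \cite{zhang,braverman,bho}. These include pointwise rates for discrete distributions \cite{chen} and rates for nodes that hold several samples at once \cite{acharya}. Memory bounds are known for summing a single stream of coin flips \cite{bgw} or Gaussian vectors \cite{wu}, when nothing is output before the end.

We ask two questions. Given an arbitrary gradient distribution, how much does a memory of $S$ bits help? Is there a better use for it than adding up compression errors? A node could, for example, cache gradients, search for coincidences among them, or exploit algebraic relations in their support. We show that all such strategies gain at most a polylogarithmic factor. Our contributions are as follows.
\begin{itemize}
\item We characterize the large-$T$ local minimax risk for every finite-variance distribution and all budgets $k\ge1$, $S\ge0$, up to powers of $\log d$. A memory of $S$ bits is worth a minibatch of about $1+S/k$ samples.
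\item We show that a memoryless compressor combined with linear accumulation of its bias attains this risk. The key step is a structure theorem for sums of independent random vectors (Theorem~\ref{thm:structure}).
\item We evaluate the risk for sparse gradients and for rank-one gradients. In both cases, if $k$ is far below what a memoryless compressor needs, then near-centralized accuracy requires about $d$ bits of memory.
\end{itemize}

The closest structural results we know say that turnstile streaming algorithms can be replaced by linear sketches \cite{lnw,hly}. They concern worst-case integer or modular updates and have no output channel. Our streams are i.i.d.\ and real-valued, and the output channel is essential: for sparse gradients, the nonlinear memoryless part of the scheme can carry all the information.

\section{Approach and Main Results}
\subsection{Distributed Estimation with Memory}
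Fix integers $k\ge1$ and $S\ge0$. In round $t=1,\dots,T$, node $i=1,\dots,n$ observes $X_{i,t}\in\R^d$. All samples are i.i.d.\ from an unknown law $Q$ in a known class $\mathcal P$. In each round the nodes act in a fixed order. A node reads its sample, its private state in $\{0,1\}^S$, a public blackboard and a public random string, and it may toss fresh coins. It then appends a message to the board and overwrites its state. Messages come from prefix-free codes determined by the board and the public string. A code may consist of the empty word alone.

We require each node to write at most $kT$ bits in expectation, under every $Q\in\mathcal P$. The round number, the description of the protocol and computation within a round are free. The server forms an estimate $\hat\mu$ of the mean $\mu(Q)$ from the board and the public string. The minimax risk is
\[
R(\mathcal P)=\inf_{\text{protocols}}\ \sup_{Q\in\mathcal P}\ \E_Q\|\hat\mu-\mu(Q)\|^2 .
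\]
Norms are Euclidean, $c$ and $C$ denote positive absolute constants, and throughout
\[
J=\lceil\log_2 2d\rceil,\qquad L=1+\lfloor S/k\rfloor .
\]

\subsection{Gradient Aggregation over Several Rounds}
In training, $X_{i,t}$ is a stochastic gradient and the state is the error buffer. An unbiased protocol gives an SGD method, as we explain in Section~\ref{sec:alg}. Conversely, for the loss $\frac12\|\omega\|^2-\ip{\omega}{X}$, any distributed first-order method within the two budgets is a protocol in our sense, and its excess loss is half its squared estimation error. Since the board is public, the lower bounds below allow the server to broadcast the model for free.

\subsection{Statistical Models}
Let $P$ be any law on $\R^d$ with $V(P)=\E\|X-\E X\|^2<\infty$. The local model at $P$ is
\[
\mathcal N(P)=\{Q:\ P/2\le Q\le 2P\}.
\]
We also consider two global models. The first is the class $\mathcal P(K)$ of all laws on a finite set $K\subset\R^d$. The second is the sparse Bernoulli class of \cite{rtopk},
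\[
\mathcal B_s=\Big\{\textstyle\prod_{j=1}^d\mathrm{Bern}(\theta_j):\ \sum_j\theta_j\le s\Big\}.
\]

For a square-integrable random vector $U$, let
\[
W(U)=\sup\E\ip{\Gamma}{U},
\]
where the supremum is over all couplings of $U$ with a standard Gaussian vector $\Gamma$. This is Fernique's functional; see \cite{liu,vanhandel} for its history and its relation to rate-distortion theory. With $\bar X_L$ the average of $L$ independent samples from $P$, define
\begin{equation}\label{eq:psi}
\Psi(P)=V(P)+\frac{W(\bar X_L)^2}{k},\qquad \Psi(\mathcal P)=\sup_{P\in\mathcal P}\Psi(P).
\end{equation}

\subsection{Theoretical Results and Discussion}
\begin{thm}[Upper bound]\label{thm:upper}
Let $T\ge CJ^6(1+d/k)$.
\begin{itemize}
\item[(a)] For every $P$ with finite variance, $R(\mathcal N(P))\le CJ^{16}\,\Psi(P)/(nT)$.
\item[(b)] For every closed convex class $\mathcal P$ of laws on a finite set, $R(\mathcal P)\le CJ^{16}\,\Psi(\mathcal P)/(nT)$.
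\end{itemize}
Both bounds are attained by the algorithm of Section~\ref{sec:alg}. Its estimate is unbiased, and its nodes never read the board.
\end{thm}

\begin{thm}[Lower bound]\label{thm:lower}
For every $P$ with finite variance there is $N_0=N_0(P,k,S)$ such that, for $nT\ge N_0$,
\[
R(\mathcal N(P))\ge \frac{c}{J^4}\cdot\frac{\Psi(P)}{nT}.
\]
\end{thm}

We have not optimized the powers of $J$. Memory enters \eqref{eq:psi} only through the minibatch size $L$. For the lower bound this is natural, since over $L$ rounds the state carries no more bits than the messages do. The upper bound is less expected. A node generally has no room for the sum of $L$ samples, and requantizing a running sum in every round commits $L$ errors and changes its law. The next result shows that the node never needs to form this sum. Write $\mmse(U,\sigma)=\E\|U-\E[U\mid U+\sigma\Gamma]\|^2$, with $\Gamma$ independent of $U$, and let $\Pi_F$ be the orthogonal projection onto $F$.

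\begin{thm}[Structure of compressible sums]\label{thm:structure}
Let $L,J$ be any positive integers with $L\le4^J$. Let $X$ be a square-integrable random vector in a Euclidean space, and suppose $W(\bar X_L)\le w$. For every $\sigma>0$ there is a subspace $F$ such that
\[
\operatorname{codim}F\le \frac{2JLw}{\sigma}\qquad\text{and}\qquad \mmse(\Pi_FX,\sigma)\le128J^5\sigma w .
\]
\end{thm}

The elementary bound is $\mmse(X,\sigma)\le\sigma W(X)$. Theorem~\ref{thm:structure} replaces $W(X)$ by $W(\bar X_L)$, which can be smaller by a factor $\sqrt L$. Up to logarithms, the entire gain from averaging is therefore due to a linear subspace of controlled dimension.

In the corollaries, $\approx$ means that for all sufficiently large $T$ the ratio of the two sides lies between $cJ^{-C}$ and $CJ^C$.

\begin{cor}[Arbitrary gradient set]\label{cor:set}
For every finite $K\subset\R^d$, $R(\mathcal P(K))\approx\Psi(\mathcal P(K))/(nT)$.
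\end{cor}

\begin{cor}[Sparse gradients]\label{cor:sparse}
For $1\le s\le d$, and with $d/0=\infty$,
\[
R(\mathcal B_s)\approx\frac{s}{nT}\Big(1+\min\Big\{\frac sk,\frac dS\Big\}\Big).
\]
\end{cor}

\begin{cor}[Rank-one gradients]\label{cor:rank}
Let $P$ be the law of $uv^{\top}$, where $u,v$ are independent standard Gaussian vectors in $\R^p$, and let $d=p^2$. Then
\[
R(\mathcal N(P))\approx\frac{d}{nT}\Big(1+\min\Big\{\frac{\sqrt d}{k},\frac dS\Big\}\Big).
\]
\end{cor}

Corollary~\ref{cor:sparse} connects the two halves of \cite{rtopk}. Up to logarithmic factors, their memoryless rate remains optimal until $S$ reaches $dk/s$, and for $k\ll s$ compression becomes free only when $S$ reaches $d$. In this range, sparsity of the gradients does not reduce the size of the buffer that error feedback needs.

\section{The Subsample-and-Accumulate Algorithm}\label{sec:alg}
The algorithm is specified by a memoryless compressor and a matrix that says how often each direction of its bias is tracked.

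\begin{defn}[Split]
A split consists of a vector $x_0$, a compressor $\Comp$ and a symmetric matrix $H$. On input $x$, the compressor uses fresh public and private randomness to send a prefix-free message of expected length $\len(x)$, which decodes to a random vector $\Comp(x)$. The matrix satisfies
\[
I/d\preceq H\preceq I,\qquad \tr H\le3J^2(k+S).
\]
The bias and the cost of the split at $x$ are
\[
b(x)=x-x_0-\E\Comp(x),\qquad v(x)=\E\|\Comp(x)\|^2+b(x)^\top H^{-1}b(x).
\]
\end{defn}

\begin{prop}\label{prop:split}
Every $P$ with finite variance has a split with $\E_P\len(X)\le CJ^6k$ and $\E_P v(X)\le CJ^7\Psi(P)$.
\end{prop}

The compressor built in Section~\ref{sec:upper} subsamples the layers of a multiscale description of $x$ and reweights them. It plays the role that subsampling the nonzero entries plays in \cite{rtopk}.

Suppose we have a split with $\E_Q\len(X)\le CJ^6k$ and $\E_Qv(X)\le\bar v$ for every $Q$ in the model, where $\bar v>0$. Let $e_l$ and $\lambda_l$ be the orthonormal eigenvectors and the eigenvalues of $H$. Set
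\[
\kappa=\lceil\log_2(16d^4+1)\rceil,\quad m=\min\big\{d,\max\{k,\lfloor S/\kappa\rfloor\}\big\},\quad \tau=\lceil m/k\rceil,\quad \Lambda=9J^2\kappa,\quad\delta=\sqrt{\bar v}/d .
\]
Each node works for $M=\lfloor T/(C_1J^6\tau)\rfloor$ epochs of $\tau$ rounds and is then silent. Here $C_1$ is a large absolute constant.

\medskip\noindent\textbf{Algorithm 1} (run separately by each node).
\begin{enumerate}
\item \emph{Schedule.} List each index $l\in\{1,\dots,d\}$ consecutively $n_l=\lceil M\lambda_l/(2\Lambda)\rceil$ times, and deal the list cyclically to the $M$ epochs. An index is \emph{active} in the epochs that receive it.
\item \emph{Subsample.} On seeing $X$, send $\Comp(X)$.
\item \emph{Accumulate.} For each active $l$, round $\ip{e_l}{b(X)}/\delta$ without bias to an adjacent integer $z_l$. Send one bit saying whether $\max_l|z_l|>8d^3$. If so, send the $z_l$ with a signed Elias code. Otherwise add each $z_l$ to a counter.
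\item \emph{Flush.} In the last round of each epoch, send the counters and reset them.
\end{enumerate}
The server learns the sum $\zeta_l$ of all the integers $z_l$ produced by a node. It averages over the nodes the vectors
\begin{equation}\label{eq:estimator}
x_0+\frac1{M\tau}\sum_{t\le M\tau}\Comp(X_t)+\sum_{l=1}^d\frac{\delta\zeta_l}{\tau n_l}\,e_l .
\end{equation}

\begin{prop}\label{prop:alg}
If $T\ge CJ^6(1+d/k)$, Algorithm~1 respects both budgets, is unbiased, and has risk at most $CJ^9\bar v/(nT)$.
\end{prop}
\begin{proof}
\emph{Schedule.} We have $k+S\le3\kappa\max\{k,\lfloor S/\kappa\rfloor\}$ and $\tr H\le d$, so $\tr H\le\Lambda m$. Since $m\ge\min\{d,k\}$, we have $\tau d/m\le2(1+d/k)$, and the condition on $T$ gives $M\ge2d/m$. Hence $n_l\le M$ and $\sum_ln_l\le Mm/2+d\le Mm$. Each epoch therefore receives at most $m$ indices, all distinct.

\emph{Memory.} Since $\tau\le d$, a counter stays in $[-8d^4,8d^4]$ and fits in $\kappa\le5J$ bits. If $\tau=1$, nothing is kept between rounds. If $\tau>1$, then $m>k$, so $m\kappa\le S$.

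\emph{Communication.} Since $H\preceq I$, we have $\E\|z\|^2\le\bar v/\delta^2+d/4\le2d^2$. An overflow costs at most $4d\|z\|_\infty$ bits, so overflows cost at most $4d\,\E\|z\|^2/(8d^3)\le1$ bit per round. The average cost of a working round is at most $CJ^6k+2+m\kappa/\tau\le C_1J^6k$. The total is at most $kT$.

\emph{Risk.} The mean of \eqref{eq:estimator} is $x_0+\E\Comp(X)+\E b(X)=\mu(Q)$. Using $\sum_l1/\lambda_l\le d^2$, its variance is at most
\[
\frac{2\bar v}{M\tau}+2\sum_l\frac{\E\ip{e_l}{b(X)}^2+\delta^2/4}{\tau n_l}\le\frac{(2+5\Lambda)\bar v}{M\tau}\le\frac{CJ^9\bar v}{T}.
\]
The nodes are independent, so averaging divides this by $n$.
\end{proof}

\subsection{Convergence of the Resulting SGD Method}
Let $f$ be $\beta$-smooth, with $f(\omega^0)-\inf f\le\Delta$. Suppose that at every $\omega$ the stochastic gradients are i.i.d.\ and unbiased, with law in a class $\mathcal P$ as in Theorem~\ref{thm:upper}(b). Hold the model fixed for $T_0=\lceil CJ^6(1+d/k)\rceil$ rounds, run Algorithm~1, take one gradient step, and repeat.

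After $N$ steps with unbiased gradients of variance $\sigma^2$ and a suitable step size, a uniformly chosen SGD iterate satisfies $\E\|\nabla f\|^2\le C(\sqrt{\beta\Delta\sigma^2/N}+\beta\Delta/N)$ \cite{ghadimi}. For $T\ge T_0$, Theorem~\ref{thm:upper} therefore gives
\[
\E\|\nabla f\|^2\le CJ^8\sqrt{\frac{\beta\Delta\,\Psi(\mathcal P)}{nT}}+\frac{C\beta\Delta T_0}{T}.
\]
Thus $\Psi$ takes the place of the gradient variance. Our lower bounds concern estimation and the quadratic loss above; we do not claim that this nonconvex rate is optimal.

\section{Proofs of Theorems~\ref{thm:structure} and \ref{thm:upper}}\label{sec:upper}
Information is measured in nats, and $\|U\|_{L^2}=(\E\|U\|^2)^{1/2}$.

\subsection{Preliminaries}
We use the I-MMSE identity \cite{gsv}: for square-integrable $U$,
\[
I(U;U+\sigma\Gamma)=\frac12\int_0^{\sigma^{-2}}\mmse(U,t^{-1/2})\,dt .
\]
The first lemma collects elementary facts. Related comparisons between widths and Bayes risks appear in \cite{pathak}.

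\begin{lem}\label{lem:W}
The functional $W$ is translation invariant, positively homogeneous and subadditive, and $W(\Pi_FU)\le W(U)$. Moreover,
\[
\mmse(U,\sigma)\le\sigma W(U),\qquad I(U;U+\sigma\Gamma)\le W(U)/\sigma .
\]
\end{lem}
\begin{proof}
The first two properties are immediate. A coupling of $\Gamma$ with $U+U'$ extends to a coupling with $(U,U')$, which gives subadditivity. For the projection, extend a coupling with $\Pi_FU$ to one with $U$, and replace $\Pi_{F^\perp}\Gamma$ by an independent copy.

Let $Y=U+\sigma\Gamma$, and draw $\tilde U$ from the law of $U$ given $Y$, conditionally independently of $U$. Then $\tilde\Gamma=(Y-\tilde U)/\sigma$ is standard Gaussian, and
\[
\E\ip{\tilde\Gamma}{U}=\E\ip{U-\tilde U}{U}/\sigma=\mmse(U,\sigma)/\sigma .
\]
This proves the bound on $\mmse$. Inserting it in the I-MMSE identity gives the last claim.
\end{proof}

The next lemma extracts the linear part of a function from a few noisy versions of it. This is the idea behind Pisier's bound on the $K$-convexity constant \cite{pisier}. The role of that bound in the reverse Minkowski theorem \cite{rsd} suggested its use here.

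\begin{lem}\label{lem:cheb}
For every $J\ge1$ there are $\rho_1,\dots,\rho_J\in(0,\frac12]$ and reals $c_1,\dots,c_J$ with $\sum_j|c_j|\le4J^2$ such that $a_r=\sum_jc_j\rho_j^r$ satisfies $a_1=1$ and $|a_r|\le4J^22^{-J}$ for all $r\ge2$.
\end{lem}
\begin{proof}
For $0\le j\le J$ let $\rho_j=(1-\cos(j\pi/J))/4$. Let $c_j$ be the derivative at $0$ of the $j$th Lagrange polynomial for these nodes. Then $\sum_{j=0}^Jc_jp(\rho_j)=p'(0)$ for every polynomial $p$ of degree at most $J$. The product formula for Lagrange polynomials shows that $c_j$ has sign $(-1)^{j-1}$. The Chebyshev polynomial $p(\rho)=\cos(J\arccos(1-4\rho))$ has $p(\rho_j)=(-1)^j$ and $p'(0)=-4J^2$, so $\sum_{j=0}^J|c_j|=4J^2$. Since $\rho_0=0$, taking $p(\rho)=\rho^r$ gives $a_1=1$ and $a_r=0$ for $2\le r\le J$. For $r>J$ use $\rho_j\le\frac12$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:structure}}
We may assume $\E X=0$. Let $X_{j,t}$, for $j\le J$ and $t\le L$, be independent copies of $X$, and let $\Gamma$ be an independent standard Gaussian vector. Put
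\[
Z=\sum_{j=1}^J\rho_j\sum_{t=1}^LX_{j,t},\qquad Y=Z+\sigma\Gamma .
\]
By Lemma~\ref{lem:W}, $W(Z)\le JLw/2$. We will turn the optimal denoiser for $Z$ into a denoiser for a single sample.

\emph{Step 1: choice of the subspace.} For a subspace $F$ let $\iota(F)=I(Z;\Pi_FY)$, and let $\Sigma_F$ be the covariance matrix of $\Pi_FZ-\E[\Pi_FZ\mid\Pi_FY]$. Suppose a unit vector $u\in F$ has $u^\top\Sigma_Fu>\sigma^2/2$, and let $F'=F\cap u^\perp$. Apply the scalar I-MMSE identity conditionally on $\Pi_{F'}Y$. Its integrand is nonincreasing, so
\[
\iota(F)-\iota(F')=I\big(\ip uZ;\ip uY\mid\Pi_{F'}Y\big)\ge\frac{u^\top\Sigma_Fu}{2\sigma^2}>\frac14 .
\]
Start from the whole space, where $\iota\le JLw/(2\sigma)$, and remove such directions one at a time. Since $\iota\ge0$, after at most $2JLw/\sigma$ removals we reach a subspace $F$ with $\Sigma_F\preceq\frac{\sigma^2}2I$.

From now on we project all vectors onto $F$ and drop $\Pi_F$ from the notation. Let $\phi(Y)=\E[Z\mid Y]$ and $\mathcal E=Z-\phi(Y)$. The covariance matrix $\Sigma$ of $\mathcal E$ satisfies, by Lemma~\ref{lem:W},
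\begin{equation}\label{eq:Sigma}
\Sigma\preceq\tfrac{\sigma^2}{2}I,\qquad \E\|\mathcal E\|^2=\tr\Sigma\le\sigma JLw/2 .
\end{equation}

\emph{Step 2: decomposition of the error.} Let $\eta(\Gamma)=\E[\mathcal E\mid\Gamma]$. It has mean zero, so its Hermite expansion by degree is $\eta=\sum_{r\ge1}\eta_r$, and $\sum_r\E\|\eta_r(\Gamma)\|^2\le\tr\Sigma$. Since $\mathcal E$ is orthogonal to functions of $Y$, we have $\E[\mathcal E\Gamma^\top]=\E[\mathcal E(Y-Z)^\top]/\sigma=-\Sigma/\sigma$. Therefore
\begin{equation}\label{eq:linear}
\eta_1(\gamma)=-\Sigma\gamma/\sigma .
\end{equation}
Next let $\xi_{j,t}=\E[\mathcal E\mid X_{j,t},\Gamma]-\eta(\Gamma)$. Given $\Gamma$, these vectors are independent and centered, so they are orthogonal. Also $\E\ip{\mathcal E}{\xi_{j,t}}=\E\|\xi_{j,t}\|^2$. Bessel's inequality and symmetry in $t$ give
\begin{equation}\label{eq:bessel}
\E\|\xi_{j,1}\|^2\le\tr\Sigma/L .
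\end{equation}

\emph{Step 3: planting one sample.} Suppose we observe $y=X+\sigma\Gamma_0$, where $\Gamma_0$ is standard Gaussian and independent of $X$. Fix $j$. Set $X_{j,1}=X$ and $\Gamma=\rho_j\Gamma_0+(1-\rho_j^2)^{1/2}\Gamma'$, and draw the standard Gaussian $\Gamma'$ and all other samples independently. The samples and $\Gamma$ then have the same joint law as before. Moreover, $Y$ equals $\rho_jy$ plus a vector independent of $(X,\Gamma_0)$. Hence $\E[\phi(Y)\mid X,\Gamma_0]$ is a function of $y$ alone, which we call $\phi_j(y)$.

We have $\E[Z\mid X,\Gamma_0]=\rho_jX$ and $\E[\mathcal E\mid X,\Gamma_0,\Gamma']=\eta(\Gamma)+\xi_{j,1}$. Mehler's formula gives $\E[\eta_r(\Gamma)\mid\Gamma_0]=\rho_j^r\eta_r(\Gamma_0)$. Since $\phi(Y)=Z-\mathcal E$,
\begin{equation}\label{eq:plant}
\phi_j(y)=\rho_jX-\sum_{r\ge1}\rho_j^r\eta_r(\Gamma_0)-\bar\xi_j,\qquad\bar\xi_j=\E[\xi_{j,1}\mid X,\Gamma_0].
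\end{equation}
For every $j$, this is an identity between functions of the same pair $(X,\Gamma_0)$.

\emph{Step 4: cancelling the noise.} Multiply \eqref{eq:plant} by $c_j$ and sum over $j$. By \eqref{eq:linear} and $\Gamma_0=(y-X)/\sigma$,
\[
\sum_jc_j\phi_j(y)-\frac{\Sigma y}{\sigma^2}=\Big(I-\frac{\Sigma}{\sigma^2}\Big)X-\sum_{r\ge2}a_r\eta_r(\Gamma_0)-\sum_jc_j\bar\xi_j .
\]
By Lemma~\ref{lem:cheb}, orthogonality of the $\eta_r$, and \eqref{eq:bessel}, the last two sums together have $L^2$ norm at most
\[
4J^2\big(2^{-J}+L^{-1/2}\big)\sqrt{\tr\Sigma}\le8J^2\sqrt{\tr\Sigma/L}.
\]
The left side of the identity is a function of $y$. By \eqref{eq:Sigma}, $(I-\Sigma/\sigma^2)^{-1}$ has operator norm at most $2$. Applying this matrix gives an estimator of $X$ from $y$ with mean squared error at most $256J^4\tr\Sigma/L\le128J^5\sigma w$. \qed

\subsection{Proof of Proposition~\ref{prop:split}}
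We use one-shot channel simulation \cite{li}. Suppose both parties know a law $\nu_0$, and the encoder knows a law $\nu$. With public randomness, the encoder can send a prefix-free message of expected length at most $C(1+D(\nu\|\nu_0))$ that decodes to an exact sample from $\nu$.

Take $x_0=\E_PX$, and translate so that $x_0=0$. Write $V=V(P)$ and $\Psi=\Psi(P)$; the case $V=0$ is trivial. If $S\ge d$, take $\Comp=0$ and $H=I$. Assume therefore that $S<d$, so that $L\le d\le4^J$. Put
\[
w=W(\bar X_L)+\sqrt{V/L},\qquad A=128J^5,\qquad\sigma_i=2^{-i}V/w,\qquad q_i=\min\{1,k\sigma_i/w\}.
\]
Then, for all $i\ge0$,
\begin{equation}\label{eq:balance}
\sigma_iw/q_i=\max\{\sigma_iw,\,w^2/k\}\le2\Psi .
\end{equation}

\emph{Subspaces.} Let $F_0=\R^d$. For $1\le i<J$, obtain $F_i\subseteq F_{i-1}$ by applying Theorem~\ref{thm:structure} to $\Pi_{F_{i-1}}X$ inside $F_{i-1}$, with noise level $\sigma_i$. Its hypothesis holds by Lemma~\ref{lem:W}. Let $F_J=\{0\}$. Write $\Pi_i=\Pi_{F_i}$ and $G_i=F_{i-1}\cap F_i^\perp$. The spaces $G_1,\dots,G_J$ form an orthogonal decomposition of $\R^d$, and
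\begin{equation}\label{eq:dim}
\dim G_i\le2JLw/\sigma_i .
\end{equation}
For $i=J$ this holds because $Lw/\sigma_J=2^JLw^2/V\ge d$.

\emph{Layers.} For $1\le i<J$, let $Y_i=\Pi_iX+\sigma_i\Gamma_i$, where the $\Gamma_i$ are independent standard Gaussian vectors in $F_i$. Let $\hat X_i=\E_P[\Pi_iX\mid Y_i]$, regarded as a fixed function of $Y_i$, and let $\hat X_0=\hat X_J=0$. The residuals $U_i=\Pi_iX-\hat X_i$ satisfy $U_0=X$, $U_J=0$ and $\E_P\|U_i\|^2\le A\sigma_iw$. For $1\le i\le J$ define
\[
B_i=\Pi_{G_i}U_{i-1},\qquad D_i=\hat X_i-\Pi_i\hat X_{i-1}=\Pi_iU_{i-1}-U_i .
\]
Since $U_{i-1}=B_i+D_i+U_i$, we obtain
\begin{equation}\label{eq:layers}
X=\sum_iB_i+\sum_iD_i,\qquad\E_P\|B_i\|^2\le2A\sigma_iw,\qquad\E_P\|D_i\|^2\le6A\sigma_iw .
\end{equation}

\emph{The compressor.} Draw a public uniform variable $\upsilon\in[0,1]$. The levels with $\upsilon\le q_i$ form an initial segment. Transmit their $Y_i$ in order by channel simulation, with fresh public randomness at each level. At level $i$ the target is $N(\Pi_iX,\sigma_i^2I)$ and the reference is $N(\Pi_i\hat X_{i-1},\sigma_i^2I)$, both on $F_i$. Since $D_i$ is a function of $(Y_{i-1},Y_i)$, the decoder can compute
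\[
\Comp(X)=\sum_i\mathbf 1\{\upsilon\le q_i\}\,D_i/q_i .
\]
The divergence at level $i$ is $\|\Pi_iU_{i-1}\|^2/(2\sigma_i^2)$, whose mean is at most $Aw/\sigma_i$. By \eqref{eq:balance} and \eqref{eq:layers},
\[
\E_P\len(X)\le C\sum_iq_i\Big(1+\frac{Aw}{\sigma_i}\Big)\le CJ^6k,\qquad
\E_P\|\Comp(X)\|^2\le J\sum_i\frac{\E_P\|D_i\|^2}{q_i}\le CJ^7\Psi .
\]

\emph{The matrix.} Let $H$ act on $G_i$ as multiplication by $\max\{q_i,1/d\}$. By \eqref{eq:dim}, $\tr H\le2J^2Lk+1\le3J^2(k+S)$. By \eqref{eq:layers}, $b(X)=\sum_i\E[B_i\mid X]$, and the $i$th term lies in $G_i$. Jensen's inequality and \eqref{eq:balance} give
\[
\E_P\,b(X)^\top H^{-1}b(X)\le\sum_i\E_P\|B_i\|^2/q_i\le CJ^6\Psi .
\]
This proves the proposition. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}
If $\Psi$ vanishes, the model is a single point mass and there is nothing to prove. For (a), the bounds of Proposition~\ref{prop:split} at most double under any $Q\le2P$. Apply Proposition~\ref{prop:alg} with $\bar v=CJ^7\Psi(P)$.

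For (b), let $K$ be the finite set. For $P$ supported on $K$, the functions $\hat X_i$ above are bounded, so the split has finite length and cost at every $x\in K$. Let $\mathcal G\subset\R^K$ consist of the functions that dominate
\[
x\mapsto\frac{\len(x)}{J^6k}+\frac{v(x)}{J^7\Psi(\mathcal P)}
\]
for some split. Two splits can be mixed by choosing the compressor with a public coin and averaging $x_0$ and $H$ with the same weights. This averages $b$, and $b^\top H^{-1}b$ is jointly convex in $(b,H)$. Hence $\mathcal G$ is convex. Since $\mathcal P$ is compact and convex, the minimax theorem and Proposition~\ref{prop:split} give
\[
\inf_{g\in\mathcal G}\ \max_{P\in\mathcal P}\E_Pg=\max_{P\in\mathcal P}\ \inf_{g\in\mathcal G}\E_Pg\le C .
\]
Thus one split serves every $P\in\mathcal P$, and Proposition~\ref{prop:alg} applies. \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{sec:lower}
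We follow the Fisher information method of \cite{bho}, together with the standard device of publishing the memory state at block boundaries. The additional difficulty is that the score of a block must be a sum over its samples, whereas the Gaussian coupling that defines $W(\bar X_L)$ need not have this form. Lemma~\ref{lem:cheb} resolves this.

We use the multivariate van Trees inequality \cite{gill}. Let a smooth family indexed by $\theta\in[-\epsilon,\epsilon]^d$ have Fisher information matrix $\mathcal I(\theta)$, and let $\mu(\theta)\in\R^d$ be smooth. Under the product cosine-squared prior, every estimator satisfies
\begin{equation}\label{eq:vt}
\E\|\hat\mu-\mu(\theta)\|^2\ge\frac{(\E\operatorname{div}\mu(\theta))^2}{\E\tr\mathcal I(\theta)+d\pi^2/\epsilon^2}.
\end{equation}
We apply it to families $dQ_\theta\propto e^{\ip\theta h}dP$, where $h:\R^d\to\R^d$ is bounded and centered under $P$. For these families, $\operatorname{div}\mu(\theta)=\E_\theta\ip{h-\E_\theta h}{X}$. We may assume $V(P)>0$.

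\emph{Step 1: the variance term.} Take $h$ close to $X-\E X$ in $L^2(P)$, and then take $\epsilon$ small. We get $Q_\theta\in\mathcal N(P)$ and $\operatorname{div}\mu\ge V(P)/2$. Even the raw samples have $\tr\mathcal I\le2nTV(P)$. By \eqref{eq:vt}, the risk is at least $cV(P)/(nT)$ for large $nT$.

\emph{Step 2: a nearly sub-Gaussian block score.} Take any coupling with $\alpha=\E\ip\Gamma{\bar X_L}>0$. Extend it so that $\Gamma$ is independent of $(X_1,\dots,X_L)$ given $\bar X_L$, and put $g=\E[\Gamma\mid X_1,\dots,X_L]$. Let $g=\sum_{r\ge1}g_r$ be its Hoeffding decomposition by degree. By symmetry,
\[
g_1=\sum_th_0(X_t),\qquad h_0(X_1)=\E[\Gamma\mid X_1],\qquad\E\ip{h_0(X)}X=\alpha .
\]
Let $N_\rho$ be the Markov operator that independently keeps each sample with probability $\rho$ and otherwise redraws it from $P$. It preserves $P^{\otimes L}$, and $N_\rho g_r=\rho^rg_r$. Put $a=4J^2$ and $\Xi=\sum_jc_jN_{\rho_j}g$. Jensen's inequality gives $\E e^{\ip u{N_\rho g}}\le\E e^{\ip u\Gamma}=e^{\|u\|^2/2}$. Since $\sum_j|c_j|\le a$, convexity then gives $\E e^{\ip u\Xi}\le e^{a^2\|u\|^2/2}$. By the Donsker--Varadhan inequality, every law $\nu$ on blocks satisfies
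\begin{equation}\label{eq:dv}
\|\E_\nu\Xi\|^2\le2a^2D(\nu\|P^{\otimes L}).
\end{equation}
Lemma~\ref{lem:cheb} and $\E\|g\|^2\le d$ also give $\|\Xi-g_1\|_{L^2}\le a2^{-J}\sqrt d\le a/2$.

Choose a bounded centered $h$ with $L\,\E\|h-h_0\|^2\le1$ and $\E\ip{h(X)}X\ge3\alpha/4$. If $h_0$ is bounded, take $h=h_0$. Then choose $\epsilon$ so small that, throughout the cube,
\[
\tfrac12P^{\otimes L}\le Q_\theta^{\otimes L}\le2P^{\otimes L},\qquad L\|\E_\theta h\|\le1,\qquad\operatorname{div}\mu(\theta)\ge\alpha/2 .
\]
In particular $Q_\theta\in\mathcal N(P)$. Under $P$ we have $\|\sum_th(X_t)-\Xi\|_{L^2}\le a/2+1\le a$. The block score $\chi=\sum_t(h(X_t)-\E_\theta h)$ therefore satisfies
\begin{equation}\label{eq:score}
\E_\theta\|\chi-\Xi\|^2\le(\sqrt2a+1)^2\le4a^2 .
\end{equation}

\emph{Step 3: Fisher information of a protocol.} Cut each node's stream into blocks $\mathbf X_b$ of $L$ samples, and pad the last block with unobserved samples. There are at most $nT$ blocks. Let $\mathcal T$ consist of the public string, the board, and the states passed from one block to the next. The states add at most $nTS/L\le nTk$ bits. Since the blocks are independent and the messages are prefix-free,
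\begin{equation}\label{eq:info}
\sum_bI_\theta(\mathbf X_b;\mathcal T)\le I_\theta\big((\mathbf X_b)_b;\mathcal T\big)\le2nTk\ln2 .
\end{equation}
Given the samples and the public string, the probability of a value of $\mathcal T$ is a product with one factor for each block. Indeed, the states inside a block can be summed out separately once the board and the boundary states are fixed. So the blocks remain independent given $\mathcal T$.

The score of $\mathcal T$ is $\sum_b\E_\theta[\chi_b\mid\mathcal T]$. Its terms are orthogonal, since conditional independence gives, for $b\ne b'$,
\[
\E_\theta\ip{\E_\theta[\chi_b\mid\mathcal T]}{\E_\theta[\chi_{b'}\mid\mathcal T]}=\E_\theta\ip{\chi_b}{\chi_{b'}}=0 .
\]
Apply \eqref{eq:dv} to the law $\nu$ of $\mathbf X_b$ given $\mathcal T$, and note that $D(\nu\|P^{\otimes L})\le D(\nu\|Q_\theta^{\otimes L})+\ln2$. With \eqref{eq:score} and \eqref{eq:info},
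\[
\tr\mathcal I(\theta)\le\sum_b\Big(4a^2\big(I_\theta(\mathbf X_b;\mathcal T)+\ln2\big)+8a^2\Big)\le CJ^4nTk .
\]
The estimator is a function of $\mathcal T$, and $\epsilon$ does not depend on $n$ or $T$. By \eqref{eq:vt}, the risk is at least $c\alpha^2/(J^4nTk)$ for large $nT$. Take $\alpha\ge W(\bar X_L)/2$ and combine this with Step~1. \qed

\section{Proofs of the Corollaries}
\begin{proof}[Proof of Corollary~\ref{cor:set}]
The upper bound is Theorem~\ref{thm:upper}(b). For the lower bound, apply Theorem~\ref{thm:lower} to a law $P$ on $K$ with $\Psi(P)\ge\Psi(\mathcal P(K))/2$, and note that $\mathcal N(P)\subseteq\mathcal P(K)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sparse}]
Apply Theorem~\ref{thm:upper}(b) to all laws on $\{0,1\}^d$ with $\E\|X\|_1\le s$. Such a law has $V\le s$, so $W(\bar X_L)\le\sqrt{ds/L}$ by the Cauchy--Schwarz inequality. Also, with $t=\sqrt{2\ln d}$ and $\gamma\sim N(0,1)$,
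\[
W(\bar X_L)\le W(X)\le ts+d\,\E(\gamma-t)_+\le ts+1 .
\]
Since $kL\ge S$, the upper bound follows.

For the lower bound let $P=\mathrm{Bern}(\theta_0)^{\otimes d}$ with $\theta_0=s/(2d)$, so that $V(P)\ge s/4$. Let $U$ be one coordinate of $\bar X_L-\E X$, and put $\varsigma=L\theta_0(1-\theta_0)$. Then $\E(LU)^2=\varsigma$ and $\E(LU)^4\le\varsigma+3\varsigma^2$, so H\"older's inequality gives $\E|LU|\ge\varsigma/\sqrt{1+3\varsigma}$.

Couple a standard normal $\gamma$ with $U$ as follows. Its magnitude is independent of everything else, and its sign is positive with conditional probability $(1+\mathbf 1\{U>0\}-\Pr(U>0))/2$. Then $\E\gamma U=\E|U|/\sqrt{2\pi}$. Doing this independently in each coordinate gives $\alpha\ge c\min\{s,\sqrt{ds/L}\}$.

For this coupling, each coordinate of $h_0(x)$ depends only on the same coordinate of $x$. The same is true of $h(x)=x-\E X$ in Step~1 of Section~\ref{sec:lower}. Both families $Q_\theta$ therefore consist of product Bernoulli laws, and they lie in $\mathcal B_s$ for small $\epsilon$. The argument of Section~\ref{sec:lower} now gives the lower bound, because $kL\le k+S$ and $s\le d$.
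\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rank}]
Here $V=p^2$. The Cauchy--Schwarz inequality gives both $W(\bar X_L)\le p^2/\sqrt L$ and
\[
W(\bar X_L)\le W(X)\le p\,(\E\|\Gamma\|_{\rm op}^2)^{1/2}\le Cp^{3/2}.
\]
For the converse, let $G$ be the $p\times L$ matrix with columns $v_t$. Given $G$, the sum $\sum_tu_tv_t^\top$ has the law of $\Gamma(GG^\top)^{1/2}$, where $\Gamma$ is an independent $p\times p$ standard Gaussian matrix. This coupling gives
\[
W(\bar X_L)\ge\frac pL\,\E\tr(GG^\top)^{1/2}\ge\frac pL\cdot\frac{(\E\|G\|_{\rm F})^2}{\E\|G\|_{\rm op}}\ge\frac{cp^2}{\sqrt p+\sqrt L}.
\]
Hence $\Psi(P)$ is within constant factors of $p^2+p^4/(S+kp)$, and Theorems~\ref{thm:upper} and~\ref{thm:lower} apply.
\end{proof}

\end{document}
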